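# Average-cost MDPs with Dominated Transitions Can Be Solved by Simulation at Nearly the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

Abstract— **We consider average-cost Markov decision processes with finitely many actions and an arbitrary state space, accessible only through a simulator. Known general methods need either transition densities, a good class of approximating functions, or a number of samples whose exponent in $1/\epsilon$ grows with the mixing time. We show that none of these is needed when the Bellman operator is a span contraction and the transition laws are uniformly absolutely continuous with respect to a measure that can be sampled. A multilevel form of empirical relative value iteration then finds the gain, the relative value function and a stationary policy to accuracy $\epsilon$ with $\epsilon^{-2-o(1)}$ simulator calls. No smoothness or action-gap condition is imposed. We prove that uniform absolute continuity cannot be relaxed and that the $o(1)$ cannot be removed. For discounted problems with bounded densities, the optimal cost is $\epsilon^{-2}\exp((\log 1/\epsilon)^{1/2+o(1)})$.**

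## I. Introduction

An average-cost Markov decision process (MDP) is classically solved by relative value iteration [1], which computes an expectation at every state-action pair in every step. Gupta, Jain and Glynn [2], following [3], replaced these expectations by sample averages. They proved that the resulting empirical relative value iteration (ERVI) converges on finite state spaces when the Bellman operator is a span contraction, and they left infinite state spaces for future work. Their motivation was the curse of dimensionality, which suggests a quantitative question. Estimating one expectation to accuracy $\epsilon$ takes about $\epsilon^{-2}$ samples on any space. How many more does it take to solve the MDP?

Three lines of work address this question, mostly for discounted or finite-horizon costs. Random grid and mesh methods [4], [5] have polynomial cost, but they must evaluate the transition density. Fitted methods [6], [7] need only a simulator. They assume that the transitions are dominated by a sampling measure, and their error includes the approximation error of a chosen function class.

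The third line uses neither densities nor function classes. Sparse sampling [8] has quasi-polynomial cost in $1/\epsilon$. Multilevel schemes reduce this to a polynomial whose degree grows with the horizon; see [9] and [10, Appendix A.3]. In general such growth is unavoidable [8]. Further polynomial bounds are known when few actions are nearly optimal [11] and under entropy regularization [12].

In this paper, we show that the domination assumption of the fitted methods is by itself enough to reduce the exponent to 2. This holds for every contraction coefficient and every number of actions. For bounded densities, the cost is $\epsilon^{-2}\exp(O(L^{3/4}\log L))$, where $L=\log(1/\epsilon)$. The densities are never evaluated, and the model need only be measurable. To our knowledge, no horizon-independent exponent was known in this setting, even for discounted costs. We also prove two lower bounds. One shows that a factor $\exp(L^{1/2-o(1)})$ is unavoidable. The other shows that without uniform absolute continuity, the exponent is unbounded in the number of actions.

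The idea is as follows. A standard multilevel scheme loses a constant factor each time it halves the error, and these losses raise the exponent. They need only be paid at states where the chosen action changes. If near-ties are broken in a fixed order, the action at a state changes only when the accuracy passes one of its action gaps. Each state has finitely many gaps, so at most accuracy levels few states change their action. Domination ensures that no policy visits those states often.

We combine this observation with randomized multilevel estimation [13], [14] and with the estimation of corrections to an earlier iterate, as in variance-reduced value iteration [15]. The first lower bound hides signed signals at many scales. A related device appears in [16] for nested expectations; here it is iterated to unbounded depth.

## II. Average-cost MDPs on General State Spaces

### A. Preliminaries

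Let $\mathcal S$ be a measurable space with a reference state $s_0$, and let the actions be $1,\dots,A$, where $A\ge2$. The cost $c(x,a)\in[0,1]$ and the transition kernel $p(\cdot|x,a)$ are measurable. We write $J(\pi,x)$ for the long-run expected average cost of a policy $\pi$ started at $x$.

*Assumption 1 (Overlap):* Any two of the laws $p(\cdot|x,a)$ are at total variation distance at most $\alpha<1$. We put $\tau=1/(1-\alpha)$.

This is Assumption 1(ii) of [2]. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$.

*Assumption 2 (Domination):* For a probability measure $\nu$ and a modulus $\omega$, we have $p(E|x,a)\le\omega(\nu(E))$ for all $x$, $a$ and measurable $E$.

Uniform absolute continuity is the case $\omega(0)=0$. Densities bounded by $M$ give $\omega(q)=\min\{Mq,1\}$. This covers every finite MDP with $p(y|x,a)\le M/|\mathcal S|$. The choice $\omega\equiv1$ imposes no restriction.

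One *call* either draws a state from $\nu$, or returns $c(x,a)$ and a fresh draw from $p(\cdot|x,a)$ for a chosen pair $(x,a)$. Algorithms know $A$, $\alpha$ and $\omega$. Outside the Appendix, $C$ denotes constants that depend only on $A$ and $\alpha$, unless stated otherwise.

### B. Relative Value Iteration

For bounded measurable $v$, define
$$Pv(x,a)=\int v(y)\,p(dy|x,a),\qquad Q_v=c+Pv,\qquad Tv=\min_aQ_v(\cdot,a).$$
For a randomized stationary policy $\pi$, let $P_\pi v$ and $T_\pi v$ be the averages of $Pv$ and $Q_v$ over $a\sim\pi(x)$. With $\operatorname{span}=\sup-\inf$, put
$$|v|_P=\operatorname{span}(Pv),\qquad \langle v\rangle=\sup_{x,a}Pv(x,a).$$
Assumption 1 gives $|v|_P\le\alpha\operatorname{span}(v)$. Also,
$$\operatorname{span}(P_\pi v)\le|v|_P,\qquad \operatorname{span}(Tv-Tu)\le|v-u|_P .$$
Hence $T$ is a contraction on bounded functions modulo constants, as in [2]. Its fixed point satisfies $Tv^\star=v^\star+g^\star$ and $\operatorname{span}(v^\star)\le\tau$, and $g^\star$ is the optimal gain.

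The *action gap* is $\Delta(x,a)=Q_{v^\star}(x,a)-Tv^\star(x)\ge0$, and $\Delta_\pi$ is its average under $\pi$. Telescoping gives $J(\pi,x)\le g^\star+\sup\Delta_\pi$. For $e=v-v^\star$, we have
$$Q_v(x,a)-v(x)=g^\star+\Delta(x,a)+Pe(x,a)-e(x).\tag{1}$$
We call $v$ *$\delta$-accurate* if $|e|_P\le\delta$ and $\operatorname{span}(e)\le16\delta$.

## III. Multilevel Empirical Relative Value Iteration

Fix $\epsilon\in(0,1/4]$ and set
$$K=\lceil\log_2(24\tau/\epsilon)\rceil,\qquad \delta_k=\tau2^{-k},\qquad \eta=\omega(1/K),$$
$$B=\lceil\eta^{-1/4}\rceil,\qquad \bar\ell=\lceil\tau(B+\log(96\tau))\rceil .$$
By concavity, $\eta\ge1/K$. Let $R$ be the least odd integer that is at least $\max\{3,\log_2(A/\eta)\}$. The algorithm stores each iterate as a randomized routine. Every invocation of a routine uses fresh randomness.

**Samplers.** A *sampler* for $v$ returns at each state $x$ a number $Z(x)$ with mean $v(x)$. It carries two known numbers $m>0$ and $w\ge1$. We require that $\langle\mathbb EZ^2\rangle\le m$ and that the expected number of calls is at most $w$ at every $x$. Its *price* is $H=\sqrt{mw}$.

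Samplers can be added. Choose the $i$th with probability $\theta_i\propto\sqrt{m_i/w_i}$ and return $Z_i/\theta_i$. The result has $m=\sum m_i/\theta_i$ and $w=\sum\theta_iw_i$, so its price is the sum of the prices.

For $\sigma>0$, let $N$ be Poisson with mean $\mu=m/\sigma^2$, let $X_i\sim p(\cdot|x,a)$, and put
$$\hat v_\sigma(x)=\frac1\mu\sum_{i=1}^NZ_i(x),\qquad \hat Q_\sigma(x,a)=c(x,a)+\frac1\mu\sum_{i=1}^NZ_i(X_i).$$
These are unbiased for $v(x)$ and $Q_v(x,a)$, with $\langle\operatorname{Var}\hat v_\sigma\rangle\le\sigma^2$ and $\operatorname{Var}\hat Q_\sigma(x,a)\le\sigma^2$. Each uses at most $1+2H^2/\sigma^2$ calls in expectation.

**Action rule.** The policy $\pi[v,\delta]$ acts at $x$ as follows. For each $a$, it computes the median $\tilde Q(a)$ of $R$ copies of $\hat Q_{\delta/8}(x,a)$. It *admits* the actions with $\tilde Q(a)\le\min_b\tilde Q(b)+3\delta$, and returns the admitted action of smallest index.

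**Updates.** Take a policy $\pi$, a length $\ell$ and a routine $Y$ with mean $r$. Let $S(x)=\sum_{t<\ell}Y(X_t)$ along a trajectory of $\pi$ with $X_0=x$. An update adds to the sampler of $v$ the routine $S(x)-S(X')$, where $X'\sim p(\cdot|s_0,1)$. The new iterate is
$$v'=v+\sum_{t<\ell}P_\pi^tr+\text{constant}.\tag{2}$$
The added routine carries $m=18\tau^2\ell\sigma_Y^2$ and $w=3\ell(1+w_\pi+w_Y)$. Here $w_\pi$ and $w_Y$ are the call bounds for $\pi$ and $Y$, and $\sigma_Y$ is specified below. At scale $\delta$ we use three kinds of update.

- A *full update* draws $a\sim\pi(x)$ and uses $Y(x)=\hat Q_\delta(x,a)-\hat v_\delta(x)$, with $\sigma_Y=24\delta$.
- A *sparse update* from $\pi'$ to $\pi$ with rate $\gamma$ draws $a\sim\pi(x)$ and $a'\sim\pi'(x)$. It uses $Y(x)=\mathbb 1\{a\ne a'\}(\hat Q_\delta(x,a)-\hat Q_\delta(x,a'))$, with $\sigma_Y=28\delta\sqrt\gamma$.
- A *halving* consists of $\lceil2\tau\rceil$ successive full updates with $\ell=1$. Each uses $\pi[v,\delta/(20\tau)]$ for the current $v$.

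**Calibration.** Let $\psi(t)=\min\{t,1,(11-t)^+\}$ and
$$\phi_\delta(x)=\max_a\psi(\Delta(x,a)/\delta),\qquad q_k=\nu(\phi_{\delta_k}).$$
Thus $q_k$ measures how many states have a gap of order $\delta_k$. To estimate it, apply $\lceil\log_2(6K)\rceil$ halvings, at scales $\delta_k,\delta_k/2,\dots$, to a copy of $v_k$. Draw $\lceil2K^2\log(2K/\epsilon)\rceil$ states from $\nu$. At each, evaluate $\phi_{\delta_k}$ with $\Delta$ replaced by $\hat Q_\sigma-\min_a\hat Q_\sigma$, computed from the copy with $\sigma=\delta_k/(6K\sqrt A)$. Let $\hat q_k$ be the average plus $1/K$, and discard the copy.

---

**Algorithm 1** Multilevel ERVI

Start from $v_0=0$, with the sampler $Z=0$, $m=\tau^2$, $w=1$. For $k=0,\dots,K-1$, put $\pi_k=\pi[v_k,\delta_k]$ and obtain $v_{k+1}$ from $v_k$ at scale $\delta_k$ as follows.

1) Compute $\hat q_k$, and abort if $\sum_{j\le k}\hat q_j>6A+2$. Set $\gamma_k=\omega(\hat q_k)+\eta$. Call level $k$ *regular* if $\gamma_k\le1/(32\tau)$.
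2) If $k$ is not regular, perform a halving.
3) If $k$ is regular, and either $B$ divides $k$ or $k-1$ is not regular, perform a full update with policy $\pi_k$ and length $\bar\ell$.
4) In all other cases, perform a sparse update from $\pi_{k-1}$ to $\pi_k$, with rate $\gamma_k$ and length $\bar\ell$.

---

The outputs use $v_K$ and $\delta=\delta_K$. The policy is $\pi_K=\pi[v_K,\delta]$. The gain estimate is $\hat g=Y(X')$, where $Y$ is the routine of a full update with $\pi_K$ and $X'\sim p(\cdot|s_0,1)$. The relative value estimate is $\hat h(x)=\hat Q_\delta(x,a)-\hat Q_\delta(s_0,a_0)$, where $a\sim\pi_K(x)$ and $a_0\sim\pi_K(s_0)$.

**Theorem 1:** Under Assumptions 1 and 2, Algorithm 1 and each evaluation of an output use at most
$$\epsilon^{-2}\exp\big(CK\eta^{1/4}\log(e/\eta)\big)\tag{3}$$
calls in expectation. With probability at least $1-\epsilon$, the algorithm does not abort and the following hold for every $x\in\mathcal S$:

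1) $\operatorname{span}(v_K-v^\star)\le\epsilon$ and $J(\pi_K,x)\le g^\star+\epsilon$.
2) Given the run, $\hat g$ and $\hat h(x)$ estimate $g^\star$ and $v^\star(x)-v^\star(s_0)$ with root mean square error at most $\epsilon$.

If $\omega(0)=0$, then $\eta\to0$ and (3) is $\epsilon^{-2-o(1)}$. For bounded densities it is $\epsilon^{-2}\exp(O(L^{3/4}\log L))$. For $\omega\equiv1$ it is still polynomial in $1/\epsilon$.

We next state the converse. Consider algorithms that estimate $g^\star$ within $\epsilon$, with probability at least $0.9$, on all MDPs with given $A,\alpha,\omega$. Let $N^\star(\epsilon)$ be the infimum of their worst-case expected numbers of calls.

**Theorem 2:** Let $A\ge2$ and $\alpha\in(0,1)$. For all small $\epsilon$, the following hold, even if only finite MDPs with uniform $\nu$ are considered.

1) If $\omega(1/2)>1/2$, then $N^\star(\epsilon)\ge\epsilon^{-2}\exp(c_1\sqrt{L/\log L})$ for an absolute constant $c_1>0$.
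2) If $\lambda=\min\{\alpha,\omega(0)\}>0$, then $N^\star(\epsilon)=\Omega(\epsilon^{-1-\log A/\log(1/\lambda)})$.

The condition in part 1 excludes only $\omega(q)=\min\{q,1\}$, for which every transition law equals $\nu$. Theorems 1 and 2 give the following dichotomy.

**Corollary 3:** Fix $\alpha\in(0,1)$ and a modulus with $\omega(1/2)>1/2$. Then $N^\star(\epsilon)=\epsilon^{-2-o(1)}$ for every $A$ if and only if $\omega(0)=0$.

For discounted costs, the bounds also match in the second-order term.

**Theorem 4:** Fix $A\ge2$, $M>1$ and a discount factor $\beta\in(0,1)$. Consider MDPs that satisfy Assumption 2 with $\omega(q)=\min\{Mq,1\}$. Let $N_\beta^\star(\epsilon)$ be defined like $N^\star(\epsilon)$, for estimating the optimal discounted value of a given state. There are positive constants $c_2,c_3$, depending on $A,M,\beta$, such that for all small $\epsilon$,
$$c_2\sqrt{L/\log L}\ \le\ \log\big(\epsilon^2N^\star_\beta(\epsilon)\big)\ \le\ c_3\sqrt{L\log L}.$$

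## IV. Convergence Analysis

The analysis rests on two inequalities. For $t\ge0$, the terms of $\sum_k\psi(2^kt)$ with argument below 1 sum to at most 2, and at most four arguments lie in $[1,11)$. Hence
$$\sum_kq_k\le6A.\tag{4}$$
Integrating Assumption 2 over the level sets of $\phi_{\delta_k}$ and using concavity gives
$$\langle\phi_{\delta_k}\rangle\le\omega(q_k).\tag{5}$$

### A. Properties of the Action Rule

For one invocation of $\pi[v,\delta]$ at $x$, let $a$ be the returned action and let $\zeta=\max_b|\tilde Q(b)-Q_v(x,b)|$.

**Lemma 5:** We have $\mathbb P\{\zeta>t\delta/2\}\le\eta t^{-3}$ for $t\ge1$, and $Q_v(x,a)-Tv(x)$ has $L^2$ norm at most $5\delta$. If $v$ is $\delta$-accurate, then also:

1) $\Delta(x,a)\le4\delta+2\zeta$.
2) When $\zeta\le\delta/2$, every action with gap at most $\delta$ is admitted, and none with gap above $5\delta$ is.
3) $\Delta_\pi\le\min\{6\delta,\ 8\delta(\phi_\delta+\eta)\}$ for $\pi=\pi[v,\delta]$.

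*Proof:* By Chebyshev's inequality, one copy of $\hat Q_{\delta/8}$ errs by more than $t\delta/2$ with probability at most $1/(16t^2)$. A median does so with probability at most $2^R(16t^2)^{-R/2}=(2t)^{-R}$. A union bound gives the tail estimate. Integrating it gives $\mathbb E\zeta^2\le\delta^2$ and $\mathbb E[\zeta;\zeta>\delta/2]\le3\eta\delta/4$. Since $Q_v(x,a)-Tv(x)\le3\delta+2\zeta$, the $L^2$ bound follows.

By (1), $\tilde Q(b)-\min\tilde Q$ is within $\delta+2\zeta$ of $\Delta(x,b)$. This proves 1), 2) and $\Delta_\pi\le6\delta$. If $\zeta\le\delta/2$, then $\Delta(x,a)\le5\delta$, and so $\Delta(x,a)\le5\delta\phi_\delta(x)$. Otherwise $\Delta(x,a)\le10\zeta$. Taking expectations completes 3). ∎

### B. Properties of the Updates

The call bounds $w$ hold by construction. We must check the second-moment bounds $m$.

**Lemma 6:** The bound $m$ is valid in the following cases:

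1) a full update at scale $\delta$ of a $\delta$-accurate $v$, with policy $\pi[v,\delta']$ for some $\delta'\le\delta$;
2) the sparse update at level $k$, if $v_{k-1}$ and $v_k$ are accurate at their scales and $\hat q_k\ge q_k$.

*Proof:* We first show that for some constant $b$,
$$\langle\mathbb E(Y-b)^2\rangle\le\sigma_Y^2.\tag{6}$$
In case 1, take $b=g^\star$. By Lemma 5, $\Delta(x,a)\le\delta+Q_v(x,a)-Tv(x)$ has $L^2$ norm at most $6\delta$. Also $|Pe(x,a)-e(x)|\le16\delta$. By (1), the left side of (6) is at most $(22\delta)^2+2\delta^2\le\sigma_Y^2$.

In case 2, take $b=0$ and $\delta=\delta_k$. Let $\zeta,\zeta'$ be the errors in the invocations of $\pi_k,\pi_{k-1}$, and put $\xi=\max\{1,2\zeta/\delta,\zeta'/\delta\}$. Lemma 5 gives $\mathbb E[\xi^2;\xi>1]\le6\eta$ and
$$|Q_{v_k}(x,a)-Q_{v_k}(x,a')|\le\delta+\max\{4\delta+2\zeta,\ 8\delta+2\zeta'\}\le11\xi\delta .$$
Suppose that $\xi=1$ and no gap at $x$ lies in $(\delta,10\delta]$. Then both rules admit the same actions, so $a=a'$. If some gap does lie there, then $\phi_\delta(x)=1$. Thus $\mathbb EY(x)^2\le123\delta^2(\phi_\delta(x)+6\eta)$, and (5) gives (6).

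Now let $X_0\sim p(\cdot|x,a)$. The law of each $X_t$ is a mixture of transition laws, so (6) applies to $Y(X_t)$. Put $\bar r=r-b$. Any two $j$-step laws are within total variation distance $\alpha^j$, so the Cauchy–Schwarz inequality gives
$$\big(P_\pi^j\bar r(y)-P_\pi^j\bar r(y')\big)^2\le2\alpha^j\big(P_\pi^j\bar r^2(y)+P_\pi^j\bar r^2(y')\big).$$
Averaging over independent copies $y,y'$ of $X_t$ yields $\operatorname{Var}(P_\pi^jr(X_t))\le2\alpha^j\sigma_Y^2$. Hence $\operatorname{Cov}(Y(X_t),Y(X_{t+j}))\le\sqrt2\,\alpha^{j/2}\sigma_Y^2$ for $j\ge1$. Since $\sum_j\alpha^{j/2}\le2\tau$, we get $\operatorname{Var}S(X_0)\le7\tau\ell\sigma_Y^2$.

The same bound holds for $S(X')$. The two means differ by at most $\sum_t|P_\pi^tr|_P\le\tau|r|_P\le2\tau\sigma_Y$. The second moment of the difference is therefore at most $(14\tau\ell+4\tau^2)\sigma_Y^2\le m$. ∎

**Lemma 7:** A halving at scale $\delta$ turns a $\delta$-accurate function into a $\delta/2$-accurate one.

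*Proof:* Each of its updates gives $v'=T_\pi v+\text{constant}$, and $0\le T_\pi v-Tv\le\delta/(4\tau)$ by Lemma 5. So $e'=v'-v^\star$ satisfies
$$\operatorname{span}(e')\le|e|_P+\delta/(4\tau),\qquad |e'|_P\le\alpha\operatorname{span}(e').$$
All intermediate functions are thus $\delta$-accurate, and Lemma 6 applies to them. The final error has $|e'|_P\le\alpha^{2\tau}\delta+\delta/4\le\delta/2$ and span at most $5\delta/4$. ∎

**Lemma 8:** If $v_k$ is $\delta_k$-accurate, then $q_k\le\hat q_k\le q_k+2/K$ with probability at least $1-\epsilon/K$.

*Proof:* By Lemma 7, the copy is $\delta_k/(6K)$-accurate. The largest error among the estimated gaps at a state then has mean at most $\delta_k/(6K)+2\sqrt A\,\sigma=\delta_k/(2K)$. Since $\psi$ is 1-Lipschitz, the average has bias at most $1/(2K)$. By Hoeffding's inequality, it is within $1/(2K)$ of its mean with the stated probability. ∎

### C. Proof of Theorem 1

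*Accuracy.* We show by induction that $v_k$ is $\delta_k$-accurate and has a valid sampler, as long as the events of Lemma 8 occur. They then all occur with probability at least $1-\epsilon$, and (4) shows that there is no abort. The claim holds for $v_0$, and Lemma 7 handles the levels that are not regular.

Let $k$ be regular and put $d_k=T_{\pi_k}v_{k+1}-v_{k+1}$. By (2),
$$d_k=T_{\pi_k}v_k-v_k-r+P_{\pi_k}^{\bar\ell}r .$$
A full update has $r=T_{\pi_k}v_k-v_k$, so $d_k=P_{\pi_k}^{\bar\ell}r$. A sparse update has $r=T_{\pi_k}v_k-T_{\pi_{k-1}}v_k$, so $d_k=d_{k-1}+P_{\pi_k}^{\bar\ell}r$. In both cases, (1) and Lemma 5 give $\operatorname{span}(r)\le24\delta_k$. Step 3 was last used at a level $j>k-B$, and all later updates were sparse. Therefore
$$\operatorname{span}(d_k)\le24\,\alpha^{\bar\ell}\,2^B\delta_k\le\delta_k/(4\tau).$$

By (1), the error $e=v_{k+1}-v^\star$ satisfies $e=g^\star+\Delta_{\pi_k}+P_{\pi_k}e-d_k$. Lemma 5 and (5) give $|\Delta_{\pi_k}|_P\le8\delta_k\gamma_k$. Hence
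$$|e|_P\le\tau\big(8\delta_k\gamma_k+\delta_k/(4\tau)\big)\le\delta_k/2,$$
and $\operatorname{span}(e)\le6\delta_k+\delta_k/2+\delta_k/4\le16\delta_{k+1}$. With Lemma 6, this completes the induction.

Since $24\delta_K\le\epsilon$, part 1 follows from accuracy and Lemma 5. The bound for $\hat g$ is (6). By (1) and Lemma 5, the error of $\hat h(x)$ has $L^2$ norm at most $(12+1+2)\delta_K$.

*Cost.* Let $H_k$ be the price of $v_k$. Prices increase and are at least $\tau$. So every routine used in an update at scale $\delta$ makes at most $CRH^2/\delta^2$ calls in expectation, where $H$ is the current price. The update therefore multiplies the price by at most
$$1+C\ell\sqrt R\,\sigma_Y/\delta.\tag{7}$$
We have $\bar\ell\le C\eta^{-1/4}$ and $R\le C\log(e/\eta)$. The abort rule and concavity give, over the completed levels of any run,
$$\sum_k\gamma_k\le K\,\omega\big((6A+2)/K\big)+K\eta\le(6A+3)K\eta .$$

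By (7) and the Cauchy–Schwarz inequality, the sparse updates add at most
$$C\bar\ell\sqrt R\sum_k\sqrt{\gamma_k}\le CK\eta^{1/4}\sqrt R$$
to $\log H_K$. At most $CK\eta$ levels are not regular. Steps 2 and 3 are thus used at most $CK\eta+K/B+1\le CK\eta^{1/4}$ times, and each use adds at most $C\log(e/\eta)$. Therefore
$$\log H_K\le CK\eta^{1/4}\log(e/\eta).$$

An output costs at most $CRH_K^2/\delta_K^2$ calls. The halvings used for calibration are discarded, so their price factors do not accumulate across levels. All calibrations together cost at most $\exp(C\log^2K)H_K^2/\delta_K^2$. Since $K\eta^{1/4}\ge K^{3/4}$, both costs are bounded by (3). ∎

### D. The Upper Bound in Theorem 4

Let $V$ be the optimal discounted value, and put $\alpha=\beta$. The kernel
$$\tilde p(\cdot|x,a)=\beta p(\cdot|x,a)+(1-\beta)p(\cdot|s_0,1)$$
satisfies Assumptions 1 and 2. Its optimality equation is solved by $v^\star=V$ and $g^\star=(1-\beta)PV(s_0,1)$. With $Q^\star=c+\tilde PV$, we have
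$$V(x)=\min_aQ^\star(x,a)-Q^\star(s_0,1)+c(s_0,1)+(\tau-1)g^\star .$$
A $\delta$-accurate iterate for $\tilde p$ thus estimates $V(x)$ with root mean square error $C\delta$.

Run Algorithm 1 on $\tilde p$ with one change. In Steps 3 and 4, let both trajectories follow $p$ for a common geometric length with mean $\tau$. The added function is then $u=\sum_t\beta^tP_\pi^tr$ up to a constant, and $\tilde P_\pi u-u+r$ is constant. Hence $\operatorname{span}(d_k)=0$, and we may take $B=K$.

By (6) and $p\le\tilde p/\beta$, the added routine can carry $m=8\tau^2\sigma_Y^2/\beta$ and $w=3\tau(1+w_\pi+w_Y)$. So (7) holds without the factor $\ell$. The count in Section IV-C now gives
$$\log H_K\le CK\eta\log(eR)+CK\sqrt{\eta R}=O(\sqrt{K\log K}),$$
because $1/K\le\eta\le M/K$. The calibration factor is of lower order. ∎

## V. Lower Bounds

### A. Hidden Types

We describe MDPs by finitely many *types*, with costs and transitions defined on types. To obtain an actual MDP, assign the types at random to $D$ states in prescribed numbers, and take the uniform reference measure. A transition draws a type and then a uniform state of that type. We also write $\nu$ for the limiting proportions of the types.

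Fix the number of calls and let $D\to\infty$. With probability tending to one, every returned state is new. The types of previously unseen states named by the algorithm become independent with law $\nu$. In the limit, labels carry no information, and the algorithm explores a forest in which it sees only costs.

Suppose an algorithm with $N$ expected calls is stopped after $10N$ calls. If two such models have gains more than $2\epsilon$ apart, it identifies each of them with probability at least $3/4$. The laws of its observations in the two limiting models are then at total variation distance at least $1/2$.

### B. Proof of Theorem 2, Part 2

A type is a level in $\{0,\dots,d\}$ together with a correct action, which is uniform within each level. Each type of positive level is given to $\lfloor\sqrt D\rfloor$ states. At level $i<d$, the correct action leads to level $i+1$ with probability $\lambda$, and otherwise to a draw from $\nu$. All other transitions are draws from $\nu$. Assumption 1 holds, and $p(E|x,a)\le\lambda+(1-\lambda)\nu(E)\le\omega(\nu(E))$ by concavity.

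In the first model every cost is 1. In the second, level $d$ has cost 0, so the gain is at most $1-(1-\lambda)\lambda^d+o(1)$ as $D\to\infty$. Take the largest $d$ with $(1-\lambda)\lambda^d\ge3\epsilon$.

The two experiments agree until a state of level $d$ is queried. In the first model, the explored forest is independent of the types. So each queried state has level $d$ with probability at most $(\lambda/A)^d$. Hence $10N\ge(A/\lambda)^d/2$, which is the claim. ∎

### C. Proof of Theorem 2, Part 1

For $n\ge2$, put $q=1/(4n)$, $\rho=n^{-3}$ and $\kappa=n^{-5/2}$. The types are as follows.

| Type | $\nu$-mass | Cost | Law of the next type |
|---|---|---|---|
| null | $1/2$ | $1$ | $\nu$ |
| $0$ | $q$ | $0$ | $\nu$ |
| $j^\pm$, $1\le j<n$ | $q/2$ each | $1$ | $(1\pm f_j)\nu$ under action 1, otherwise $\nu$ |
| top | $1/4$ | $1/2$ | $(1+zf_n)\nu$ |

Here $z\in[0,1]$ is unknown. With $G_0=\{0\}$ and $G_j=\{j^+,j^-\}$, we define
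$$\chi_j=\mathbb 1_{G_j}-2q\,\mathbb 1_{\rm null},\qquad f_k=c_0\sqrt n\sum_{j<k}\rho^{k-j}\chi_j,$$
where $c_0\in(0,1]$ is an absolute constant. Then $\nu(f_k)=0$ and $|f_k|\le\kappa$.

Any two transition laws are within distance $\kappa$, and $p(E|x,a)\le\nu(E)+\kappa\min\{\nu(E),1-\nu(E)\}$. By concavity of $\omega$, both assumptions hold once $\kappa\le\min\{\alpha,2\omega(1/2)-1\}$.

Normalize $v^\star(\text{null})=0$. The optimality equation gives $g^\star=1+\nu(v^\star)$ and
$$v^\star(0)=-1,\qquad v^\star(j^\pm)=\min\{0,\pm\nu(f_jv^\star)\},\qquad v^\star(\text{top})=-\tfrac12+z\nu(f_nv^\star).$$
Put $b_0=1$ and $b_k=-\nu(f_kv^\star)/2$. By induction, $v^\star$ has average $-b_j$ on $G_j$, and $b_k=\theta\sum_{j<k}\rho^{k-j}b_j$ with $\theta=c_0/(8\sqrt n)$. Thus
$$b_n=\rho^n\theta(1+\theta)^{n-1}.\tag{8}$$
The gains at parameters $0$ and $z$ differ by $zb_n/2$.

We now bound the information about $z$. In a *tree*, each node of cost 1 has an infinite sequence of independent children, drawn under action 1. All other nodes are leaves. An *exploration* first exposes the root, and then at each step the next child of an exposed node. It sees only costs, may be adaptive and randomized, and stops after a bounded random number $t\ge0$ of steps.

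For a root with law $\nu$, let $U^f_t$ be the conditional mean of $f(\text{root})$ given the observations. If $\nu(f)=0$, changing the law of the root to $(1+f)\nu$ gives the likelihood ratio $1+U^f_t$. The following lemma is proved in Appendix I.

**Lemma 9:** If $c_0$ is small enough, then every exploration of a tree with root law $\nu$ satisfies $\mathbb E(U_t^{f_k})^2\le\rho^{2k}\,\mathbb Et$ for $1\le k\le n$.

A call with action 1 at a state of cost 1 exposes a child. A call at a top state starts a new tree with root law $(1+zf_n)\nu$. Every other new state starts a tree with root law $\nu$. Only the trees started from top states depend on $z$, so the likelihood ratio of $z$ against $0$ is $\prod_i(1+zU_i)$ over these trees, where $U_i=U^{f_n}$ in tree $i$.

Conditionally on all other trees, the algorithm performs an exploration of tree $i$, say with $t_i$ steps. Using $(1+u)\log(1+u)\le u+u^2$ and Lemma 9, we get
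$$\mathbb E_z\log(1+zU_i)\le z^2\,\mathbb E_\nu U_i^2\le z^2\rho^{2n}\,\mathbb E_\nu t_i\le2z^2\rho^{2n}\,\mathbb E_zt_i .$$
The relative entropy after $10N$ calls is thus at most $20Nz^2\rho^{2n}$.

Take $n=\lfloor L/(4\log L)\rfloor$ and $z=6\epsilon/b_n$. By (8), $z\le1$ for small $\epsilon$. The gains differ by $3\epsilon$, so Pinsker's inequality shows that the relative entropy is at least $1/2$. Therefore
$$N\ge\frac{\theta^2(1+\theta)^{2n-2}}{1440\,\epsilon^2}=\epsilon^{-2}\exp(\Omega(\sqrt n)).\qquad∎$$

*Proof of the lower bound in Theorem 4:* Use the same MDP. The differences $V-V(\text{null})$ satisfy the equations above with each $\nu(f_j\,\cdot)$ multiplied by $\beta$. So (8) holds with $\beta\theta$ in place of $\theta$ and $b_k=-\beta\nu(f_kV)/2$. As the parameter goes from $0$ to $z$, the difference $V(\text{top})-V(\text{null})$ decreases by $2zb_n$, and $V(\text{null})$ also decreases. The same testing argument then applies to the value of a given top state. ∎

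## VI. Conclusion

We showed that, under span contraction and uniform absolute continuity, solving an average-cost MDP by simulation has the same exponent in $1/\epsilon$ as estimating a single mean. The mixing time and the number of actions affect only a subpolynomial factor, and some such factor is necessary.

The result is asymptotic in $\epsilon$, and our constants are large. The bounds depend on the state space only through $\omega$, which can itself deteriorate with the dimension, as observed for Rust's method in [17]. For average costs with bounded densities, we have placed $\log(\epsilon^2N^\star)$ between $L^{1/2-o(1)}$ and $L^{3/4+o(1)}$. Its exact order remains open.

## Appendix I: Proof of Lemma 9

Here $C$ denotes absolute constants that do not depend on $c_0$. We use induction on $k$. Steps 1 and 2 assume the lemma for an index $j\ge1$, and write $I=\rho^{2j}$ and $U=U^{f_j}$. Step 3 deduces it for $k$ from all smaller indices. The case $k=1$ needs only Step 3.

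**Step 1: Several trees.** Suppose that independent trees with root law $\nu$ are explored in any interleaved order, using at most $t$ steps in total. Let $\Gamma$ be the sum of the squared increments of all their martingales $U$. We claim that
$$\mathbb E\Gamma\le C\,\mathbb E[It],\qquad \mathbb E\Gamma^2\le C\,\mathbb E[(It)^2+\kappa^2It].\tag{9}$$
Put $\mu=1/(10\kappa^2)$, $y=It/\kappa^2$ and $X=\mu\Gamma-y$. We first show that $\mathbb Ee^X\le1$.

Consider one tree, with partial sums $\Gamma_s$ and observation filtration $\mathcal F_s$. Since $|U|\le\kappa$, we have $\mathbb E[\Gamma-\Gamma_{s-1}|\mathcal F_s]\le5\kappa^2$. Following Garsia [18], let $\Phi(u)=e^{\mu u}-1-\mu u$. Convexity and summation by parts give
$$\Phi(\Gamma)\le\sum_s\big(\Phi'(\Gamma_s)-\Phi'(\Gamma_{s-1})\big)(\Gamma-\Gamma_{s-1}).$$
Thus $\mathbb E\Phi(\Gamma)\le5\kappa^2\mathbb E\Phi'(\Gamma)$, which rearranges to $\mathbb E(e^{\mu\Gamma}-1)\le2\mu\,\mathbb E\Gamma$.

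Apply the lemma to the exploration stopped at $t_0=\lfloor\kappa^2/I\rfloor$. This gives
$$\mathbb E\Gamma=\mathbb EU_t^2\le I\,\mathbb E[t\wedge t_0]+\kappa^2\mathbb P\{t>t_0\}\le2\kappa^2\,\mathbb E[y\wedge1].$$
Since $1-e^{-y}\ge0.6(y\wedge1)$, we obtain
$$\mathbb Ee^X-1\le\mathbb E(e^{\mu\Gamma}-1)-\mathbb E(1-e^{-y})\le0 .$$

For several trees, attach to each the supremum of the conditional mean of its own $e^X$, taken over all continuations within the overall step bound. This quantity starts at a value at most 1 and dominates the tree's current $e^X$. It does not increase in conditional mean when that tree is explored. By independence, the product of these quantities is a supermartingale. So $\mathbb Ee^X\le1$ in general.

It follows that $\mathbb EX\le0$ and
$$\tfrac12\mathbb E(X^+)^2\le\mathbb E(e^X-1-X)\le\mathbb Ey .$$
Since $\Gamma=10\kappa^2(X+y)$, this proves (9).

**Step 2: Cancellation between the signs.** Put $W_j(t)=U_t^{\chi_j}$. We claim that
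$$\mathbb EW_j(t)^2\le Cq\,\mathbb E\big[(It\wedge1)^2+\kappa^2It\big].\tag{10}$$
Let $\mathbb P_0$ be the law with a null root. The likelihood ratios of the root types $j^\pm$ against $\mathbb P_0$ are $\Lambda^\pm=\prod_i(1\pm U_i)$, with the product over the children of the root. Let $\bar\Lambda$ be their average.

The variable $W_j$ vanishes unless the root is exposed and has cost 1. On that event, the observations have a density $F\ge1/2+q\bar\Lambda_t$ relative to $\mathbb P_0$. Bayes' rule gives $W_j=q(\bar\Lambda_t-1)/F$. Hence
$$\mathbb EW_j(t)^2\le q\,\mathbb E_0\frac{(\bar\Lambda_t-1)^2}{1+\bar\Lambda_t}.$$

Let $t'$ be the minimum of $t$ and the first time $s$ at which $Is\ge1$ or $\max_\pm|\Lambda_s^\pm-1|>1/2$. Then $It'\le2(It\wedge1)$ and $\Lambda_{t'}^\pm\le3$. Let $\Xi=\max_{\pm,\,s\le t'}|\Lambda_s^\pm-1|$. On $\{t'<t\}$, bound the fraction above by $1+\bar\Lambda_t$ and use optional stopping. This gives
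$$\mathbb EW_j(t)^2\le Cq\big(\mathbb E_0(\bar\Lambda_{t'}-1)^2+\mathbb E_0\Xi^4+\mathbb P_0\{It\ge1\}\big).\tag{11}$$

A step up to time $t'$ that changes $U_i$ by $u$ changes $\Lambda^\pm$ by at most $2|u|$. It changes $\bar\Lambda$ by
$$\frac u2\Big(\frac{\Lambda^+}{1+U_i}-\frac{\Lambda^-}{1-U_i}\Big),$$
which is at most $C|u|(\Xi+\kappa)$ in absolute value.

Let $\Gamma$ be as in Step 1, for the subtrees of the children up to time $t'$. Burkholder's inequality [19] bounds the fourth moment of the maximum of a martingale started at zero by a constant times the second moment of its quadratic variation. So $\mathbb E_0\Xi^4\le C\,\mathbb E_0\Gamma^2$, and
$$\mathbb E_0(\bar\Lambda_{t'}-1)^2\le C\,\mathbb E_0[\Gamma(\Xi^2+\kappa^2)]\le C\,\mathbb E_0[\Gamma^2+\kappa^2\Gamma].$$
Now (9), (11) and $\mathbb P_0\le2\mathbb P$ give (10).

**Step 3: Summing over scales.** We have $U_t^{f_k}=c_0\sqrt n\,\rho^k\sum_{j<k}\rho^{-j}W_j(t)$ and $nq=1/4$. It therefore suffices to prove
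$$\mathbb E\Big(\sum_{j<k}\rho^{-j}W_j(t)\Big)^2\le Cq\,\mathbb Et\tag{12}$$
and then take $c_0^2C\le4$. The term $j=0$ has second moment at most $\nu(\chi_0^2)\,\mathbb P\{t\ge1\}\le2q\,\mathbb Et$.

For $j\ge1$, put $n_j=\rho^{1-2j}$. Split the martingale $W_j$, stopped at $t$, into its increments over three time intervals.

- *Times up to $n_j$.* By (10), the scaled increment has second moment at most $Cq(\rho+\kappa^2)\mathbb Et$.
- *Times after $n_{j+1}$.* Since $|W_j|\le1$, the scaled increment has second moment at most $\rho^{-2j}\mathbb P\{t>n_{j+1}\}\le\rho\,\mathbb Et$.
- *Times in $(n_j,n_{j+1}]$.* These intervals are disjoint, so the increments for different $j$ are orthogonal.

By the triangle inequality, the sum of all increments of the first two kinds has second moment at most $Cn^2(\rho+\kappa^2)\mathbb Et\le Cq\,\mathbb Et$. By orthogonality and (10), the sum of those of the third kind has second moment at most
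$$\sum_j\rho^{-2j}\,\mathbb EW_j(t)^2\le Cq\,\mathbb E\Big[\sum_j\min\{\rho^{2j}t^2,\rho^{-2j}\}+n\kappa^2t\Big]\le Cq\,\mathbb Et .$$
The last step holds because the terms of the inner sum are at most $t$ and decay geometrically on both sides of $\rho^{-2j}=t$. This proves (12), and hence the lemma. ∎
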